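# Nonparametric estimation of the drift of a diffusion coupled to an unknown hidden environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

One coordinate $X$ of a stationary gradient diffusion is observed at times $0,\Delta,\dots,n\Delta=T$. The other coordinates are hidden, and neither their number nor their potential is known. The diffusion coefficient is known and the interaction energy is linear in $X$. The stationary density of $X$ then reveals only the sum of its own drift $b$ and the mean force of the environment. We prove that, for every $\Delta>0$, the law of the observed sequence nevertheless determines $b$ up to an additive constant. We then find the minimax squared $L^2$ risk on a compact interval, modulo constants and uniformly in the hidden dimension. Suppose that $\Delta\le1$, the system has a spectral gap, $b$ has Hölder regularity $\alpha$, and the hidden force has exponential moments and integer regularity $1\le s\le\alpha$. Then this risk is of order

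$$T^{-2s/(2s+1)}+n^{-2\alpha/(2\alpha+3)}+\left(\frac{\Delta}{\log\log(e^e+T\Delta^{2s+1})}\right)^{2s}.$$

If $s=\alpha$ and $\Delta\le n^{-1/(2\alpha+3)}$, this is the risk for an isolated diffusion. If $\Delta$ is fixed, it is of order $(\log\log n)^{-2s}$. For a known vertex-transitive network of bounded degree, whose nodes share a potential known outside the interval, the stationary density suffices and the rate of an isolated diffusion is attained for every $\Delta\le 1$.

**Key words:** stationary density, drift estimation, partially observed diffusions, interacting diffusions, minimax rates

**AMS Classification:** 62G05, 62M05, 60J60

## 1 Introduction

In this article we study a diffusion

$$dX_t=\big(b(X_t)+S(Y_t)\big)dt+\sqrt2\,dW_t,$$

where $Y$ is an unobserved environment in thermal equilibrium with $X$. A typical example is one node of a large network of interacting diffusions. Our aim is to recover $b$ from a discrete record of $X$ without any model for the environment.

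When $S=0$, the drift is the quotient $f'/f$, where $f$ is the stationary density. Dalalyan and Kutoyants [7] estimate $f'$ from a continuous record. Schmisser [17] treats discrete data. For $f'$ of regularity $\alpha$, one of her estimators has squared risk $T^{-2\alpha/(2\alpha+3)}$ and another has risk $T^{-2\alpha/(2\alpha+1)}+\Delta$. She deduces a quotient estimator of the drift for low-frequency data. Comte *et al.* [6] use least squares at high frequency. Gobet *et al.* [9] and Nickl [15] treat a fixed $\Delta$ with an unknown diffusion coefficient, and Chorowski [5] estimates this coefficient in both regimes. In these drift and diffusion estimation problems, the whole Markov state is observed.

Less is known for interacting systems. Hildebrandt and Trabs [11] estimate the reaction term of a stochastic heat equation from a fine grid covering the whole domain. Belomestny and Morozova [3] use the stationary density of a McKean–Vlasov equation of known structure. Pavliotis and Zanoni [16] observe a single particle in a parametric mean-field model. Jalali and Sanghavi [12] allow latent variables in a sparse linear system. To our knowledge, neither identifiability nor minimax rates have been established for a nonparametric drift in an unknown nonlinear environment.

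The difficulty is that $f'/f$ now equals $b+m$, where $m(x)=\mathbb E(S(Y_0)\mid X_0=x)$ is unknown. The quotient estimator and the least-squares estimator both target this sum. We obtain three results, all for gradient systems whose interaction energy is linear in $X$.

First, the two-time laws separate $b$ from $m$, up to a constant, for every such system and every $\Delta$ (Theorem 2.1).

Second, under a spectral gap and the regularity assumptions M2–M3 below, we determine the minimax risk up to constant factors (Theorems 3.1 and 3.2). The constants do not depend on the dimension of the environment. For $s=\alpha$, the environment costs nothing until $\Delta$ reaches about $n^{-1/(2\alpha+3)}$. At fixed $\Delta$ the best possible rate is doubly logarithmic.

Third, this loss disappears for a known homogeneous network (Theorem 4.1). Our estimators use the regularity parameters; adaptation is not studied.

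Several ingredients are classical. Linear coupling to a bath goes back at least to Zwanzig [20]. The identity behind Theorem 2.1 is a case of the integrated Bochner formula [2], and is related to the fluctuation–dissipation relation. Hansen and Scheinkman [10] observed that a reversible generator is determined by one transition operator. Our variance bound is that of Kipnis and Varadhan [13]. The duality between polynomial approximation and moment matching is taken from Lepski *et al.* [14]. Section 4 quantifies a convexity argument from density functional theory [4]. For sampled invariant density estimation in higher dimension, see [1].

Section 2 deals with identification, Section 3 with an unknown environment and Section 4 with a known network. The proofs are in Section 5.

## 2 Identification of the drift

### 2.1 Model

A *system* consists of an integer $N\ge1$ and $C^2$ functions $U:\mathbb R\to\mathbb R$ and $S,V:\mathbb R^N\to\mathbb R$ such that $e^{-H}$ is integrable, where

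$$H(x,y)=U(x)-xS(y)+V(y).$$

Set $b=-U'$ and let $\pi$ be the probability measure proportional to $e^{-H}$. The process $Z=(X,Y)$ starts from $\pi$ and solves

$$dX_t=\big(b(X_t)+S(Y_t)\big)dt+\sqrt2\,dW_t,\qquad dY_t=\big(X_t\nabla S(Y_t)-\nabla V(Y_t)\big)dt+\sqrt2\,dW'_t,$$

with independent Brownian motions. It is non-explosive, stationary and reversible. Only $X_0,X_\Delta,\dots,X_{n\Delta}$ are observed. Replacing $(b,S)$ by $(b-c,S+c)$ does not change the equations, so $b$ can at best be recovered up to a constant.

The generator is

$$L=\partial_x^2+(b+S)\partial_x+\mathcal G+x\mathcal D,\qquad \mathcal G=\sum_i\partial_{y_i}^2-\nabla V\cdot\nabla_y,\qquad \mathcal D=\nabla S\cdot\nabla_y .$$

It is essentially self-adjoint on $C_c^\infty$ in $L^2(\pi)$ [19]. Hence $F\in W^{2,2}_{loc}$ belongs to its domain as soon as $F,LF\in L^2(\pi)$, and $\|(-L)^{1/2}F\|_\pi=\|\nabla F\|_\pi$. We write $P_t=e^{tL}$.

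The integral $\int e^{xS-V}dy$ is finite for almost every $x$, hence for every $x$ by convexity. Let $\nu$ be the probability measure proportional to $e^{-V}$, and let $\Lambda(x)=\int e^{xS}d\nu$. Given $X_0=x$, the law of $Y_0$ is $e^{xS}\nu/\Lambda(x)$. The stationary density $f$ of $X$ is proportional to $e^{-U}\Lambda$, so

$$\bar b:=f'/f=b+m,\qquad m=\Lambda'/\Lambda. \tag{2.1}$$

### 2.2 An inversion formula

Let $\mathcal T$ be the set of smooth functions on $\mathbb R$ with compactly supported derivative. Write $\delta_t\varphi=\varphi(X_t)-\varphi(X_0)$. For $J\ge1$, define a polynomial $R_J$ and weights $w_j=w_{j,J}$ by

$$R_J(q)=\sum_{i=1}^J\frac{(1-q)^i}{i},\qquad R_J(q)^2=2\sum_{j=1}^{2J}w_j(1-q^j).$$

**Theorem 2.1 : Identification.**
*Consider any system and any $\Delta>0$. Let $\varphi,\psi\in\mathcal T$, with $\psi'=1$ on an interval containing the support of $\varphi'$. Then*

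$$\lim_{J\to\infty}\frac1{\Delta^2}\sum_{j=1}^{2J}w_j\,\mathbb E\big(\delta_{j\Delta}\varphi\;\delta_{j\Delta}\psi\big)=-\int b'\varphi' f .$$

*Consequently, if $(X_0,X_{j\Delta})$ has the same law under two systems for every $j$, their drifts $b$ differ by a constant. The two systems may have different dimensions.*

*Remark 2.1.* The stationary density is not enough. If $H=(1+c^2)x^2/2-cxy+y^2/2$, then $f$ is standard normal for every $c$.

*Remark 2.2.* Reversibility cannot be dropped. For $\theta>1$, consider

$$dX_t=(-\theta X_t+Y_t)dt+\sqrt2\,dW_t,\qquad dY_t=-Y_tdt+\sqrt{2(\theta^2-1)}\,dW_t'.$$

The stationary Gaussian process $X$ has spectral density $2/(1+\omega^2)$ whatever $\theta$.

## 3 Estimation in an unknown environment

### 3.1 Assumptions

Let $A=[-1,1]$ and $I=[-2,2]$. We write $\|\cdot\|$ for the norm of $L^2(A)$ and $\|g\|_*=\inf_c\|g-c\|$. Fix an integer $s\ge1$, a real number $\alpha\ge s$ and $M\ge1$. For integer $\alpha$, the Hölder class $C^\alpha$ requires a Lipschitz derivative of order $\alpha-1$.

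From now on $\Delta\le1$ and $T=n\Delta\ge T_0$, where $T_0$ depends only on $\alpha$. The constants $c,C$ depend only on $\alpha$, $M$ and the fixed auxiliary functions chosen below.

**Assumption M1.** *For every $F$, $\operatorname{Var}_\pi F\le M\|\nabla F\|_\pi^2$.*

**Assumption M2.** *We have $\|b\|_{C^\alpha(I)}\le M$, $\inf_I f\ge1/M$ and $\int e^{3|S|}d\nu\le M$.*

Let $\mathcal W_k$ be the finite set of functions obtained from the constant $1$ by applying, in any order, at most $k$ operators from $\{\mathcal G,\mathcal D\}$ and at most $s+2$ multiplications by $S$.

**Assumption M3.** *The functions $S,V$ are $C^{s+2}$, and for every $g\in\mathcal W_k$,*

$$\int g^2e^{3|S|}d\nu\le M\ \text{ if }2k\le s,\qquad \int|\nabla g|^2e^{3|S|}d\nu\le M\ \text{ if }2k+1\le s .$$

Thus M3 asks for $s$ derivatives of $S$ in the Sobolev scale of the environment. For $s=1$ it involves only $S$ and $\nabla S$. Let $\Sigma$ be the class of systems, **of all dimensions**, that satisfy M1–M3.

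*Example.* Take $H(z)=\sum_iU_i(z_i)-\sum_{i<j}c_{ij}z_iz_j$ on a finite graph and observe $z_0$. Suppose that:

- the degrees and the couplings are bounded by $D$, and $\nabla^2H\ge1/D$;
- the $U_i$ are smooth and even, with derivatives of orders $2,\dots,\lceil\alpha\rceil+2$ bounded by $D$.

Then M1 follows from the Bakry–Émery criterion [2]. The coordinates are centred and uniformly sub-Gaussian under $\nu$. Each $g\in\mathcal W_k$ depends on boundedly many of them and grows polynomially. So the system belongs to $\Sigma$, with $M$ independent of the size of the graph. By the Holley–Stroock lemma [2], one may also add a smooth compactly supported function to $U_0$, for instance to create several wells.

Under M2, Jensen's inequality gives $\Lambda\ge1/M$ on $I$, and $|\Lambda^{(j)}|\le j!M$ there. Hence every derivative of $m$, and every conditional moment of $S$ given $X_0=x$, is bounded on $I$ uniformly over the class. By (2.1), $f$ is bounded in $C^{\alpha+1}(I)$. Set $p=s(2s+2)$, and let $C_0$ be a uniform bound for $\sup_If$, $\sup_I|\bar b|$ and $\|m\|_{C^p(A)}$.

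### 3.2 Estimation of the mean drift by quotient

Set

$$h=T^{-1/(2\alpha+1)}\vee n^{-1/(2\alpha+3)} .$$

Let $K\in C_c^\infty(-1,1)$ be a kernel of order $\lceil\alpha\rceil+1$, and let

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_{i\Delta}}h\Big).$$

Let $\tilde f$ be $\hat f$ truncated to $[1/M,C_0]$, and let $\tilde b$ be $\hat f'/\tilde f$ truncated to $[-C_0,C_0]$.

**Proposition 3.1.** *Under M1–M2, $\mathbb E\|\hat f-f\|^2\le Ch^{2\alpha+1}$ and $\mathbb E\|\tilde b-\bar b\|^2\le Ch^{2\alpha}$.*

### 3.3 Estimation of the drift

It remains to estimate $m$. Set

$$\ell=\Delta\Big\lceil \frac{T^{-1/(2s+1)}}{\Delta}\Big\rceil,\qquad J=(s+2)\vee\Big\lfloor\tfrac14\log(T\Delta^{2s+1})\Big\rfloor,\qquad \tau=\frac{\ell}{\log J},\qquad\eta=\tfrac14\tau^{1/(2s+2)} .$$

Then $\tau\le\ell\le2$ and $\eta\le1/2$. Separating the cases $T\Delta^{2s+1}\le1$ and $T\Delta^{2s+1}>1$ gives

$$\tau\asymp T^{-1/(2s+1)}+\frac{\Delta}{\log\log(e^e+T\Delta^{2s+1})},\qquad \frac{e^{3J}}{T\tau}\le C\tau^{2s}. \tag{3.1}$$

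Indeed, in the first case $J=s+2$ and $\ell\asymp T^{-1/(2s+1)}$. In the second, $\ell=\Delta$ and $e^{4J}\le CT\Delta^{2s+1}$.

Fix a probability density $\kappa\in C_c^\infty(-1,1)$ and define on $L^2(A)$

$$\mathcal KQ(x)=\int\kappa(u)\,Q\big((1-\eta)x+\eta u\big)du .$$

Let $(e_a)_{a\ge1}$ be an orthonormal basis of the zero-mean functions of $L^2(A)$. Let $\varphi_a$ vanish on $(-\infty,-1]$ and satisfy $\varphi_a''=\mathcal K^*e_a$. It is smooth, and $\varphi_a'$ is supported in $A$ because $\int\mathcal K^*e_a=0$. Put $\Phi=(\varphi_a)_{a\ge1}$, and write $|\cdot|$ for the Euclidean norm of a sequence.

Fix a nondecreasing $\psi\in\mathcal T$ with $\psi'=1$ on $A$ and $\psi'=0$ outside $I$. With $n_\ell=\lfloor T/\ell\rfloor-2J+1\ge T/(2\ell)$, define

$$\hat\Theta=\frac1{n_\ell}\sum_{i=0}^{n_\ell-1}\xi_i,\qquad \xi_i=\frac1{\ell^2}\sum_{j=1}^{2J}w_j\big(\Phi(X_{(i+j)\ell})-\Phi(X_{i\ell})\big)\big(\psi(X_{(i+j)\ell})-\psi(X_{i\ell})\big).$$

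Let $\hat m$ be a measurable minimiser, over the compact set $\{\mu:\|\mu\|_{C^p(A)}\le C_0\}\subset C(A)$, of the contrast

$$\gamma_n(\mu)=\Big|\hat\Theta-\int_A(\tilde b-\mu)\,\tilde f\,(\Phi''+\tilde b\,\Phi')\Big| .$$

The estimator is $\hat b=\tilde b-\hat m$.

**Theorem 3.1 : Risk of the estimator.**
*For $\Delta\le1$ and $T\ge T_0$,*

$$\sup_\Sigma\mathbb E\|\hat b-b\|_*^2\le C\big(h^{2\alpha}+\tau^{2s}\big).$$

### 3.4 Optimality

**Theorem 3.2 : Lower bound.**
*There exists $M_0=M_0(\alpha)$ such that, for $M\ge M_0$, $\Delta\le1$ and $T\ge T_0$,*

$$\inf_{\check b}\sup_\Sigma\mathbb E\|\check b-b\|_*^2\ge c\big(h^{2\alpha}+\tau^{2s}\big),$$

*where the infimum is over all estimators. The bound $ch^{2\alpha}$ already holds over the systems with $S=0$. The bound $c\tau^{2s}$ already holds over those with quadratic $H$.*

Since $s\le\alpha$, the sum $h^{2\alpha}+\tau^{2s}$ has the order stated in the abstract. For $s=\alpha$ and $\Delta=n^{-\beta}$, we obtain the following minimax risks.

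| $\beta$ | isolated diffusion | unknown environment |
|---|---|---|
| $\frac2{2\alpha+3}\le\beta<1$ | $(n\Delta)^{-2\alpha/(2\alpha+1)}$ | $(n\Delta)^{-2\alpha/(2\alpha+1)}$ |
| $\frac1{2\alpha+3}\le\beta\le\frac2{2\alpha+3}$ | $n^{-2\alpha/(2\alpha+3)}$ | $n^{-2\alpha/(2\alpha+3)}$ |
| $0\le\beta<\frac1{2\alpha+3}$ | $n^{-2\alpha/(2\alpha+3)}$ | $(\Delta/\log\log n)^{2\alpha}$ |

## 4 Case of a known homogeneous network

Let $(c_{ij})$ be a known symmetric matrix with zero diagonal on a finite vertex set. Suppose that it is invariant under a transitive group of permutations and has at most $M$ nonzero entries per row. Consider

$$H(z)=\sum_iU(z_i)-\sum_{i<j}c_{ij}z_iz_j ,$$

with $X=z_0$ observed. Let $\Sigma_0$ be the set of $C^2$ potentials $U$ that agree with a known function outside $A$ and for which M1–M2 hold.

Write $f_U$ and $m_U$ for the associated functions. Choose $\check U\in\Sigma_0$ minimising $\|f_{\check U}-\hat f\|$ up to an error $h^{\alpha+1}$. A countable subfamily with dense densities makes this choice measurable. The estimator $\tilde b-m_{\check U}$ depends only on the empirical distribution of the observations.

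**Theorem 4.1 : Estimation from the stationary density.**
*For $\alpha\ge1$, $\Delta\le1$ and $T\ge T_0$,*

$$\sup_{\Sigma_0}\mathbb E\|\tilde b-m_{\check U}-b\|^2\le Ch^{2\alpha},$$

*where $C$ does not depend on the network.*

This cannot be improved uniformly over networks, since Step 1 of Section 5.5 applies when the couplings vanish and $U(x)=x^2/2$ outside $A$. We do not prove a lower bound for each individual network.

## 5 Proofs

### 5.1 Important lemmas

Set $|F|_{-1}=\sup\{\operatorname{Cov}_\pi(F,G):\|\nabla G\|_\pi\le1\}$. Under M1, $|F|_{-1}\le\sqrt M\|F\|_\pi$.

**Lemma 5.1 : Variance of averages.**
*Under M1–M2, for $t>0$ and $k\ge1$,*

$$\operatorname{Var}\Big(\frac1k\sum_{i=1}^kF(Z_{it})\Big)\le\frac{\|F\|_\pi^2}k+\frac{2|F|_{-1}^2}{kt}.$$

*If $G\in C^1(\mathbb R)$ is supported in $I$, then $|G'(X)|_{-1}\le C\|G\|_{L^2}$ and $|G(X)|_{-1}\le C\|G\|_{L^1}$.*

*Proof.* Let $\mu_F$ be the spectral measure of the centred function $F$ for $-L$. The variance is at most $k^{-1}\int\coth(\lambda t/2)\,d\mu_F$. Moreover $\coth(\lambda t/2)\le1+2/(\lambda t)$ and $\int\lambda^{-1}d\mu_F=|F|_{-1}^2$.

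For centred $F$, integration by parts in $x$ gives

$$\int G'F\,d\pi=-\int G\,\big(\partial_xF+(b+S)F\big)d\pi .$$

By M1–M2, this is at most $C\|G\|_{L^2}\|\nabla F\|_\pi$ in absolute value. For the last claim, fix a smooth $\chi$ supported in $I$ with integral one. Write $G=\tilde G'+(\int G)\chi$, where $\tilde G$ is supported in $I$ and $\|\tilde G\|_{L^2}\le C\|G\|_{L^1}$. ∎

**Lemma 5.2 : The truncated logarithm.**
*We have $\sum_jjw_j=0$ and $\sum_j|w_j|\le4^{J+1}$. For $u>0$, the number $\epsilon_J(u)=1-R_J(e^{-u})^2/u^2$ belongs to $[0,1]$ and tends to $0$ as $J\to\infty$. If $J\ge s+2$ and $0\le\gamma\le s+1$, then*

$$\epsilon_J(u)\le C(u/\log J)^\gamma .$$

*Proof.* The polynomial $R_J^2$ has a double root at $1$. The absolute values of the coefficients of $R_J$ sum to at most $2^{J+1}$. This gives the claims on the weights.

With $q=e^{-u}$, we have $0\le u-R_J(q)=\sum_{i>J}(1-q)^i/i\le u(1-q)^J$. Hence $0\le\epsilon_J(u)\le2(1-e^{-u})^J$. If $u\le\frac12\log J$, this is at most

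$$2u^{s+1}e^{-(J-s-1)/\sqrt J}\le C(u/\log J)^{s+1}.$$

For larger $u$, use $\epsilon_J\le1$. ∎

Write $s=2k+r$ with $r\in\{0,1\}$, and set $\|F\|_{(j)}=\|(1-L)^{j/2}F\|_\pi$.

**Lemma 5.3 : Regularity of the test functions.**
*Assume M2–M3. Let $\varphi\in\mathcal T$ with $\varphi'$ supported in $I$. Then $\|\nabla L\varphi\|_\pi\le C\|\varphi'\|_{H^2}$. Moreover, $\varphi$ is in the domain of $L^{k+1}$, and $L^{k+1}\varphi=F_1+F_2$ with*

$$\|F_1\|_{(r)}\le C\|\varphi'\|_{H^1},\qquad\|F_2\|_{(r+1)}\le C\|\varphi'\|_{H^{s+2}}.$$

*Proof.* The first claim follows from

$$\nabla L\varphi=\big(\varphi'''+(b+S)\varphi''+b'\varphi',\ \varphi'\nabla S\big).$$

Consider products $c(x)g(y)$, where $g\in\mathcal W_l$ and $c$ is a product of powers of $x$ and of derivatives of $b$ of total order $i$. Give such a product the weight $i+2l$. By M2–M3, a product of weight at most $s$ has a bounded conditional second moment given $X_0=x\in I$. The same holds for its gradient if its weight is at most $s-1$.

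Applying $L$ to $\varphi^{(j)}cg$ increases the sum of $j$ and the weight by at most two. By induction, for $1\le d\le k+1$,

$$L^d\varphi=\varphi^{(2d)}+\sum_{j=1}^{2d-1}\varphi^{(j)}Q_{d,j},$$

where $Q_{d,j}$ is a universal linear combination of products of weight at most $2d-1-j$. All these functions are in $L^2(\pi)$, which gives the statement on the domain.

Take $F_1=\varphi'Q_{k+1,1}$. Its coefficient has weight at most $2k=s-r$, which gives the first bound. Apart from $\varphi^{(2k+2)}$, the terms of $F_2$ have weight at most $2k-1=s-r-1$. We may therefore apply $\nabla$ to $F_2$ if $r=0$, and $L$ if $r=1$, without exceeding weight $s$. At most $s+3$ derivatives of $\varphi$ and $k+2$ multiplications by $S$ occur. ∎

We also use the Gagliardo–Nirenberg inequality on $A$. For an integer $j\ge2$,

$$\|d\|_{C^j(A)}\le C\quad\Longrightarrow\quad\|d'\|\le C\|d\|_*^{1-1/j}. \tag{5.1}$$

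### 5.2 Proof of Theorem 2.1

The conditional second moment of $S$ is the continuous function $\Lambda''/\Lambda$. Thus $L\varphi=\varphi''+(b+S)\varphi'$ is in $L^2(\pi)$, and so is $L\psi$. On the support of $L\varphi$ we have $L\psi=b+S$.

For each fixed $y$,

$$\int L\varphi\;e^{-H}dx=\int\partial_x(\varphi'e^{-H})\,dx=0 .$$

Hence $L\varphi$ is orthogonal to $S(Y)$. The unknown force drops out, and (2.1) gives

$$\langle L\varphi,L\psi\rangle_\pi=\langle L\varphi,b\rangle_\pi=\int bf(\varphi''+\bar b\varphi')=-\int b'\varphi'f. \tag{5.2}$$

By reversibility, $\mathbb E(\delta_t\varphi\,\delta_t\psi)=2\langle\varphi,(1-P_t)\psi\rangle_\pi$. For every $t>0$, the spectral theorem then gives

$$\frac1{t^2}\sum_jw_j\,\mathbb E(\delta_{jt}\varphi\,\delta_{jt}\psi)=\big\langle L\varphi,\big(1-\epsilon_J(-tL)\big)L\psi\big\rangle_\pi. \tag{5.3}$$

Take $t=\Delta$ and let $J\to\infty$, using Lemma 5.2 and dominated convergence. Since $\varphi'$ ranges over $C_c^\infty$, the pair laws determine $b'f$. They also determine $f$, which is positive. ∎

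### 5.3 Proof of Proposition 3.1

For $x\in A$, apply Lemma 5.1 with $G=h^{-1}K((x-\cdot)/h)$. Together with the usual bias bounds, it gives

$$\mathbb E\|\hat f-f\|^2\le C\Big(h^{2\alpha+2}+\frac1{nh}+\frac1T\Big),\qquad\mathbb E\|\hat f'-f'\|^2\le C\Big(h^{2\alpha}+\frac1{nh^3}+\frac1{Th}\Big).$$

Now use $1/n\le h^{2\alpha+3}$, $1/T\le h^{2\alpha+1}$ and $|\tilde b-\bar b|\le C(|\hat f'-f'|+|\hat f-f|)$. ∎

### 5.4 Proof of Theorem 3.1

**The test functions.** The operator $\mathcal K^*$ has kernel $\eta^{-1}\kappa((z-(1-\eta)x)/\eta)$. For a square-summable sequence $v$, put $\varphi_v=\sum_av_a\varphi_a$. Schur's test gives

$$\|\varphi_v'\|_{H^1}\le C|v|,\qquad\|\varphi_v'\|_{H^{s+2}}\le C\eta^{-s-1}|v|. \tag{5.4}$$

We have $\varphi_a'(z)=\langle e_a,\mathcal K\mathbf 1_{[-1,z]}\rangle$. Bessel's inequality, applied to this formula and to the derivatives of the kernel, gives

$$|\Phi'|\le\sqrt2\,\mathbf 1_A,\qquad\sum_a\|\varphi_a'\|_{H^2}^2\le C\eta^{-4}\le C/\tau. \tag{5.5}$$

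Define $\mathcal A(d)=\int_Ad\,f(\Phi''+\bar b\,\Phi')$. By (5.2), the coordinates of $\mathcal A(b)$ are $\langle L\varphi_a,L\psi\rangle_\pi$.

**Bias of $\hat\Theta$.** Let $|v|=1$. By (5.3),

$$v\cdot\big(\mathcal A(b)-\mathbb E\hat\Theta\big)=\big\langle L^{k+1}\varphi_v,\ (-L)^{-2k}\epsilon_J(-\ell L)\,L^{k+1}\psi\big\rangle_\pi .$$

By Lemma 5.2, the multiplier $\lambda^{-2k}\epsilon_J(\ell\lambda)$ is bounded both by $C\tau^s\lambda^r$ and by $C\tau^{s+1/2}\lambda^{r+1/2}$.

Decompose $L^{k+1}\varphi_v=F_1+F_2$ as in Lemma 5.3, which also gives $\|L^{k+1}\psi\|_{(r)}\le C$. Use the first multiplier bound for $F_1$ and the second for $F_2$. With (5.4), we obtain

$$|\mathbb E\hat\Theta-\mathcal A(b)|\le C\tau^s\big(1+\tau^{1/2}\eta^{-s-1}\big)\le C\tau^s. \tag{5.6}$$

**Variance of $\hat\Theta$.** Put $\Omega=\sum_jj^2|w_j|$, so that $J\Omega^2\le Ce^{3J}$.

We have $\mathbb E(\delta_t\psi)^4\le Ct^2$. For $t\le1$ this follows from Itô's formula and $L\psi\in L^4(\pi)$. For $t\ge1$ it holds because $\psi$ is bounded. By (5.5), $|\delta_t\Phi|\le\sqrt2|\delta_t\psi|$. Therefore

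$$\mathbb E|\xi_0|^2\le C\Omega^2/\ell^2 .$$

Let $g(Z_0)=\mathbb E(\xi_0\mid Z_0)$. By the Markov property, the centred variables $\xi_i-g(Z_{i\ell})$ are uncorrelated when their indices differ by at least $2J$. The variance of their average is thus at most $CJ\Omega^2/(T\ell)$.

Set $\mathcal R_t=P_t-1-tL$. Since $\sum_jjw_j=0$, the terms linear in $t$ cancel, and

$$g_a=\frac1{\ell^2}\sum_jw_j\big(\mathcal R_{j\ell}(\varphi_a\psi)-\varphi_a\mathcal R_{j\ell}\psi-\psi\,\mathcal R_{j\ell}\varphi_a\big).$$

The inequality $|e^{-u}-1+u|\le u^2/2$ gives

$$|\langle\mathcal R_tF,G\rangle_\pi|\le\tfrac12t^2\|\nabla LF\|_\pi\|\nabla G\|_\pi .$$

If $G$ is centred and $\|\nabla G\|_\pi\le1$, then M1 gives $\|\nabla(\psi G)\|_\pi\le C$ and $\|\nabla(\varphi_aG)\|_\pi\le C\|\varphi_a'\|_{H^2}$. By Lemma 5.3, it follows that

$$|g_a|_{-1}\le C\Omega\|\varphi_a'\|_{H^2}.$$

Apply Lemma 5.1 to each $g_a$ and sum over $a$. By (5.5) and (3.1),

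$$\mathbb E|\hat\Theta-\mathbb E\hat\Theta|^2\le CJ\Omega^2\Big(\frac1{T\ell}+\frac1{T\tau}\Big)\le\frac{Ce^{3J}}{T\tau}\le C\tau^{2s}. \tag{5.7}$$

**Inversion.** Let $\mathcal E=\|\tilde f-f\|+\|\tilde b-\bar b\|+|\hat\Theta-\mathcal A(b)|$. By (5.4) and duality,

$$\Big|\int_Ad\,\Phi'\Big|+\Big|\int_Ad\,\Phi''\Big|\le C\|d\| .$$

The functions $\tilde f$, $\tilde b$ and $\mu$ are bounded, and $b=\bar b-m$. Hence, for every admissible $\mu$,

$$\big|\gamma_n(\mu)-|\mathcal A(\mu-m)|\big|\le C\mathcal E .$$

Since $\gamma_n(\hat m)\le\gamma_n(m)$, the function $d=\hat m-m$ satisfies $|\mathcal A(d)|\le C\mathcal E$.

Let $Q$ be the primitive of $d'f$ with mean zero on $A$. Integration by parts gives

$$\mathcal A(d)=-\int d'f\,\Phi'=\int Q\,\Phi''=(\langle\mathcal KQ,e_a\rangle)_a ,$$

so $|\mathcal A(d)|=\|\mathcal KQ\|_*$. The definition of $\mathcal K$ gives $\|\mathcal KQ-Q\|\le C\eta\|Q'\|$. Finally, $d$ differs by a constant from $Q/f+\int_0^{\,\cdot}Qf'/f^2$. Thus, by (5.1) and Young's inequality,

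$$\|d\|_*\le C\|Q\|\le C\mathcal E+C\eta\|d\|_*^{1-1/p}\le C\mathcal E+\tfrac12\|d\|_*+C\eta^p .$$

As $\eta^p\le\tau^s$, we get $\|\hat b-b\|_*\le C(\mathcal E+\tau^s)$. Proposition 3.1, (5.6) and (5.7) conclude the proof. ∎

### 5.5 Proof of Theorem 3.2

**Step 1: isolated diffusions.** Take $S=0$ and $V(y)=y^2/2$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ and a small $\varepsilon>0$. For $\theta\in\{0,1\}^{\lfloor2/h\rfloor}$, set

$$\Xi(x)=\varepsilon h^{\alpha+2}\sum_j\theta_j\,\chi\Big(\frac{x+1}h-j+1\Big),\qquad\Gamma=\Xi',\qquad b_\theta(x)=-x+\Gamma'(x).$$

These systems belong to $\Sigma$ for $M\ge M_0$, by the Holley–Stroock lemma. The Varshamov–Gilbert lemma [18] provides $e^{c/h}$ vectors, including $0$, whose drifts are separated by $c\varepsilon h^\alpha$ for $\|\cdot\|_*$.

Let $\mathrm{KL}_\theta$ be the Kullback–Leibler divergence of the law of the sample under $\theta$ from its law under $0$. The initial laws contribute at most $C\|\Gamma\|_\infty^2\le C\varepsilon^2h^{2\alpha+2}$. Girsanov's theorem therefore gives

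$$\mathrm{KL}_\theta\le C\varepsilon^2Th^{2\alpha}. \tag{5.8}$$

For a second bound, work on $[0,\Delta]$ under $b_0$, with an arbitrary starting point. The likelihood ratio is the stochastic exponential of $\mathcal N=2^{-1/2}\int\Gamma'(X_t)dW_t$. It differs from $1+\mathcal N$, in $L^2$, by at most

$$C\|\Gamma'\|_\infty^2\le C\varepsilon h^{\alpha+1},$$

because $\alpha\ge1$. By Itô's formula,

$$2\mathcal N=\Gamma(X_\Delta)-\Gamma(X_0)-\int_0^\Delta\big(\Gamma''(X_t)-X_t\Gamma'(X_t)\big)dt .$$

Given the endpoints, $X_t$ is Gaussian with variance $\sigma_t^2\ge c\,(t\wedge(\Delta-t))$. We use $\Gamma''=\Xi'''$ and $x\Gamma'=(x\Gamma)'-\Gamma$, and integrate by parts against this Gaussian density. The conditional mean of the integrand is then bounded by

$$C\varepsilon\min\big(h^{\alpha-1},h^{\alpha+2}\sigma_t^{-3}\big)+C\varepsilon h^{\alpha+1}(1+\sigma_t^{-1}).$$

Its integral over $t$ is at most $C\varepsilon h^{\alpha+1}$.

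The ratio of the transition densities is the conditional mean of the likelihood ratio given the endpoints. Their $\chi^2$ divergence is therefore at most $C\varepsilon^2h^{2\alpha+2}$, uniformly in the starting point. The chain rule gives

$$\mathrm{KL}_\theta\le C\varepsilon^2nh^{2\alpha+2}. \tag{5.9}$$

By the definition of $h$, one of (5.8) and (5.9) is at most $C\varepsilon^2/h$. For small $\varepsilon$, Fano's method [18, Theorem 2.5] yields the lower bound $ch^{2\alpha}$.

**Step 2: Gaussian environments.** Let $\rho=\sum_{j=0}^Na_j^2\delta_{\lambda_j}$ be a probability measure on $[1,\infty)$ such that

$$\rho(\{1\})\ge\tfrac12,\qquad\int\lambda^{s+1}d\rho\le2. \tag{5.10}$$

Zero weights are allowed, so we may assume $N\ge1$. Choose a symmetric matrix $\mathbf B$ with eigenvalues $\lambda_j$, whose unit eigenvectors have first coordinates $a_j$. Write

$$\mathbf B=\begin{pmatrix}\vartheta&-v^\top\\-v&B\end{pmatrix},\qquad H(z)=\tfrac12z^\top\mathbf Bz .$$

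Then $S(y)=v\cdot y$, and

$$b(x)=-\vartheta x,\qquad \vartheta=\int\lambda\,d\rho,\qquad\operatorname{Cov}(X_0,X_t)=\int\lambda^{-1}e^{-\lambda|t|}d\rho .$$

We check that this system is in $\Sigma$. Since $\mathbf B\ge1$, M1 holds. Also $\vartheta\le2$ and $\operatorname{Var}X_0\in[1/2,1]$.

Put $\gamma_i=v^\top B^iv\ge0$. Block multiplication gives

$$(\mathbf B^d)_{00}=\vartheta(\mathbf B^{d-1})_{00}+\sum_{i=0}^{d-2}\gamma_i(\mathbf B^{d-2-i})_{00}.$$

All terms are nonnegative, so $\gamma_i\le\int\lambda^{i+2}d\rho\le2$ for $0\le i\le s-1$. As $B\ge1$, also $\gamma_{-1}\le2$.

The linear forms $S_i=v^\top B^iy$ are centred Gaussian under $\nu$, with variances $\gamma_{2i-1}$. They satisfy $\mathcal GS_i=-S_{i+1}$ and $\nabla S_i\cdot\nabla S_j=\gamma_{i+j}$. Hence each $g\in\mathcal W_l$ is a universal polynomial in $S_0,\dots,S_l$ and $\gamma_0,\dots,\gamma_{l-1}$. The function $|\nabla g|^2$ involves the $\gamma_i$ only up to $i=2l$. So M2–M3 hold for $M\ge M_0$.

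We next compare two such systems. The sampled process has spectral density $\int g_\lambda\,d\rho$, where

$$g_\lambda(\omega)=\frac{\sinh(\lambda\Delta)}{\lambda(\cosh(\lambda\Delta)-\cos\omega)},\qquad g_1\ge c\Delta .$$

Let $\rho_0,\rho_1$ satisfy (5.10), and put $d=\int g_\lambda\,d(\rho_1-\rho_0)$. Let $\mathbf C_0,\mathbf C_1$ be the covariance matrices of the samples, and let $\mathbf D=\mathbf C_1-\mathbf C_0$. Both covariances dominate $\mathbf C/2$, where $\mathbf C$ corresponds to $g_1$. Their symmetrised divergence is

$$\tfrac12\operatorname{tr}(\mathbf C_0^{-1}\mathbf D\mathbf C_1^{-1}\mathbf D)\le2\operatorname{tr}\big((\mathbf C^{-1}\mathbf D)^2\big).$$

The last trace is the squared Hilbert–Schmidt norm of multiplication by $d/g_1$, compressed to the span of $1,e^{i\omega},\dots,e^{in\omega}$ in $L^2(g_1d\omega/2\pi)$. This span has an orthonormal basis consisting of $1$ and the $n$ functions

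$$e^{i(j-1)\omega}\,\frac{e^{i\omega}-e^{-\Delta}}{\sqrt{1-e^{-2\Delta}}},\qquad1\le j\le n,$$

each of squared modulus $1/g_1$. Consequently,

$$\mathrm{KL}\le2\sup_\omega\Big(\frac d{g_1}\Big)^2+\frac n\pi\int_{-\pi}^\pi\Big(\frac d{g_1}\Big)^2d\omega. \tag{5.11}$$

Whenever this is bounded, the two-point method [18, Theorem 2.2] gives the lower bound $c(\vartheta_1-\vartheta_0)^2$.

**Step 3: one fast mode.** Take $\lambda_*=2T^{1/(2s+1)}$ and $\varepsilon=\frac12\lambda_*^{-s-1}$, and set

$$\rho_0=\delta_1,\qquad\rho_1=(1-\varepsilon)\delta_1+\varepsilon\delta_{\lambda_*}.$$

Then (5.10) holds and $\vartheta_1-\vartheta_0\ge\frac14\lambda_*^{-s}$. Moreover, for $|\omega|\le\pi$,

$$\Big|\frac{g_{\lambda_*}}{g_1}-1\Big|\le\frac{C\lambda_*^2\Delta^2}{\lambda_*^2\Delta^2+\omega^2}.$$

For $\lambda_*\Delta\ge1$, this follows from $g_{\lambda_*}\le C\Delta$. For $\lambda_*\Delta\le1$, it follows from

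$$\frac{g_{\lambda_*}}{g_1}=\big(1+O(\lambda_*^2\Delta^2)\big)\Big(1-\frac{\cosh(\lambda_*\Delta)-\cosh\Delta}{\cosh(\lambda_*\Delta)-\cos\omega}\Big).$$

By (5.11), $\mathrm{KL}\le C\varepsilon^2T\lambda_*\le C$. This yields the lower bound $cT^{-2s/(2s+1)}$.

**Step 4: modes hidden by the sampling.** Let $J'=\lceil\log(e+T\Delta^{2s+1})\rceil$ and $u_0=\log(600J'^2)$. We claim that no real $a$ and polynomial $P$ of degree at most $J'$ satisfy

$$|u^2-au-P(e^{-u})|\le u_0^2/4\quad\text{for all }u\in[1,3u_0]. \tag{5.12}$$

Suppose otherwise. Let $\bar P$ be the supremum of $|P|$ on $[e^{-3u_0},e^{-1}]$. Then $\bar P\le10u_0^2+3|a|u_0$.

By Markov's inequality [8], $|P'|\le6J'^2\bar P$ on this interval. Thus $P(e^{-u})$ oscillates by at most $\bar P/100$ for $u\in[u_0,3u_0]$.

Comparing (5.12) at $u_0$ and $2u_0$ gives $|a|u_0\le3.5u_0^2+\bar P/100$. Hence $\bar P\le22u_0^2$. The second difference at $u_0,2u_0,3u_0$ now gives

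$$2u_0^2\le u_0^2+2\bar P/100<2u_0^2,$$

a contradiction.

By duality for best uniform approximation from a finite-dimensional space [8, Chapter 3], there is a finitely supported signed measure $\sigma$ on $[1,3u_0]$, of total variation one, such that

$$\int u\,d\sigma=0,\qquad\int e^{-ju}d\sigma=0\quad(0\le j\le J'),\qquad\int u^2d\sigma\ge u_0^2/4 .$$

Set $\lambda_*=3u_0/\Delta$ and $\varepsilon=\frac12\lambda_*^{-s-2}$. Let $\mu=\mu_1-\mu_0$ be the Jordan decomposition of the image of $\varepsilon\sigma$ under $u\mapsto u/\Delta$. The measures $\lambda\mu_0$ and $\lambda\mu_1$ have the same mass $\zeta\le1/2$. Therefore

$$\rho_i=(1-\zeta)\delta_1+\lambda\mu_i,\qquad i=0,1,$$

satisfy (5.10), and

$$\vartheta_1-\vartheta_0=\int\lambda^2d\mu\ge\lambda_*^{-s}/72 .$$

The two covariances agree at the lags $j\Delta$ with $|j|\le J'$. At the other lags they differ by at most $\varepsilon e^{-|j|}$. Hence $|d|\le2\varepsilon e^{-J'}$, and (5.11) gives

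$$\mathrm{KL}\le Cn\Delta^{2s+2}e^{-2J'}=CT\Delta^{2s+1}e^{-2J'}\le C .$$

We obtain the lower bound $c(\Delta/u_0)^{2s}$, where $u_0\asymp\log\log(e^e+T\Delta^{2s+1})$. By (3.1), Steps 3 and 4 together give $c\tau^{2s}$. ∎

### 5.6 Proof of Theorem 4.1

Let $U_1,U_2\in\Sigma_0$, with associated $\pi_i,f_i,m_i$. Put $D=U_1-U_2$. This function vanishes outside $A$ and is bounded by $C$. We first prove

$$\|D\|\le C\|f_1-f_2\|. \tag{5.13}$$

There are $N+1$ vertices. By transitivity they all have the same marginal law, so

$$\mathrm{KL}(\pi_1,\pi_2)+\mathrm{KL}(\pi_2,\pi_1)=(N+1)\int_AD\,(f_2-f_1). \tag{5.14}$$

Choose at least $(N+1)/(M+1)$ pairwise non-adjacent vertices. Given the other coordinates, these are independent under both measures. The chain rule and transitivity give

$$\mathrm{KL}(\pi_1,\pi_2)\ge\frac{N+1}{M+1}\,\mathbb E_{\pi_1}\mathrm{KL}\big(\pi_1(\cdot\mid Y),\pi_2(\cdot\mid Y)\big).$$

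The ratio $\pi_2(x\mid y)/\pi_1(x\mid y)$ has the form $t(y)^2e^{D(x)}$.

With respect to $dx\otimes\nu_1$, the density of $\pi_1$ is $f_1(x)e^{xS}/\Lambda_1(x)$. By M2, it is at least $c$ on $I\times\{|S|\le1+\log M\}$, and the second factor of this set has $\nu_1$-measure at least $1/2$. The divergence dominates the squared Hellinger distance, so the last expectation is at least

$$c\inf_{t>0}\int_I(1-te^{D/2})^2dx=c\inf_{t>0}\Big(2(1-t)^2+\int_A(1-te^{D/2})^2dx\Big)\ge c\|D\|^2 .$$

The last step uses $|1-e^{D/2}|\le|1-te^{D/2}|+|1-t|e^{D/2}$ and the bound on $D$. With (5.14) and the Cauchy–Schwarz inequality, this proves (5.13).

The function $F=\log f_1-\log f_2+D$ has derivative $m_1-m_2$, so it is bounded in every $C^j(A)$. By (5.13), $\|F\|\le C\|f_1-f_2\|$. Apply (5.1) with $j=\lceil2\alpha+1\rceil$ to get

$$\|m_1-m_2\|\le C\|f_1-f_2\|^{1-1/j}.$$

By construction, $\|f_{\check U}-f\|\le2\|\hat f-f\|+h^{\alpha+1}$. Proposition 3.1 and Jensen's inequality then yield

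$$\mathbb E\|m_{\check U}-m\|^2\le Ch^{(2\alpha+1)(1-1/j)}\le Ch^{2\alpha}.$$

Since $b=\bar b-m$, a last application of Proposition 3.1 completes the proof. ∎
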